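# Beyond Top-H: The Cost of Exact Entropy-Bounded Truncation under Logit Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-H decoding seeks the heaviest set of tokens whose renormalized entropy is at most a fraction $\alpha$ of the model's entropy. It settles for a greedy answer because this problem, entropy-constrained mass maximization (ECMM), is NP-hard. We ask how much of the hardness survives noise. Fix $\alpha$, and let the $n$ logits be independent, with arbitrary unimodal densities on $[-R,0]$ bounded by $\phi$. We give an algorithm that finds the **exact** optimum in an expected $\phi\cdot\mathrm{poly}(n,R)$ arithmetic operations. We prove a matching conditional lower bound: time $\phi^{c}\,\mathrm{poly}(n)$ would solve CNF-SAT with $N$ variables and polynomially many clauses, of any width, in randomized time $2^{(c+o(1))N}$. Finally, the expected number of sets that are optimal for some $\alpha$ is at most $\phi^2e^R\,\mathrm{poly}(n,R)$. An explicit example attains this up to polynomial factors when $R$ and $\log\phi$ lie between constant multiples of $\log n$ and $n$.

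## 1 Introduction

Truncation samplers discard part of a language model's next-token distribution and renormalize the rest. Baghaei Potraghloo et al. [1] turned the choice of what to keep into an optimization problem. They showed that minimizing Jensen–Shannon divergence under an entropy bound amounts to maximizing the retained mass. They argued that this problem is NP-hard and proposed the greedy rule top-H.

They left general guarantees open and suggested exploiting the shape of real logits, such as a Zipf law. We show that no particular shape is needed. A little independent noise makes the exact optimum computable, and the question becomes how the cost grows as the noise shrinks.

**Our Contributions.** Fix a rational $\alpha\in(0,1)$. Let the logits be independent, with unimodal densities on $[-R,0]$ bounded by $\phi$. For example, an adversary chooses the logits and each then receives uniform noise of width $1/\phi$.

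- **An exact algorithm** runs in an expected $\phi\cdot\mathrm{poly}(n,R)$ operations (Theorem 3). Hence the hardness claim of [1] does not extend to inverse-polynomial noise and polynomial logit range.
- **A matching reduction** shows that any exponent of $\phi$ below 1 would give an exponential speedup for CNF-SAT of unbounded width (Theorem 1). Under the randomized Satisfiability Hypothesis, polynomial time already fails at $\phi=\exp((\log n)^{1+\epsilon})$.
- **An unconditional bound** shows that listing the optima for all $\alpha$ is much more expensive. Their largest expected number is $\phi^2e^R$ up to polynomial factors, in the parameter range of Theorem 2.

## 2 Related Work

### 2.1 Entropy-Based Truncation

Davoodi et al. [2] recover a Lagrangian relaxation of ECMM within their decoding framework. Khanbayov and Kurban [3] compare samplers that keep a prefix of the sorted vocabulary. We treat the hard constraint and arbitrary subsets.

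We do not rely on the hardness proof in [1]. It is written for $\alpha=0.4$, and its Lemma 3 invokes a stronger inequality than its Lemma 2 supplies. Theorem 1(a) gives an independent proof for every rational $\alpha$.

### 2.2 Smoothed and Fine-Grained Complexity

Smoothed analysis is due to Spielman and Teng [4]. Beier and Vöcking [5, 6] developed it for binary optimization with independently perturbed linear coefficients. We borrow their strategy of combining an isolation lemma with adaptive rounding. In their setting a knapsack instance has $O(n^2\phi)$ Pareto optima in expectation [7], and lower bounds come from repeatedly copying a small Pareto set [8]. Unimodal densities are used as in [9].

Those theorems do not cover ECMM. One logit determines both a token's mass and its entropy contribution, the constraint is nonlinear, and the budget depends on the same noise.

Our reduction uses Schuler's width reduction [10]. It also uses Behrend's construction [11] to enforce consistency, an idea of Abboud, Bringmann, Hermelin and Shabtay [12]. The new difficulty is cancelling the curvature of entropy without spending more precision.

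The Exponential Time Hypothesis was refuted in 2026 (see [13]), so we use neither it nor its strong form for $k$-SAT. The weaker Satisfiability Hypothesis [13, 14] excludes time $2^{O(N^{1-\epsilon})}$ for 3-SAT formulas of size $N$, for every $\epsilon>0$. For polynomially many clauses of unbounded width, we know of no algorithm running in time $2^{cN}$ with $c<1$.

## 3 Motivational Case Study

*Does noise simply make the greedy answer good enough?*

Take $\alpha=0.4$ and unnormalized weights $(1,1,0.9,0.475,0.475,0.475)$. The budget is about $0.6926$ nats. The first two tokens have entropy $\log 2\approx0.6931$, so top-H keeps one token and 23% of the mass. The first and third tokens have entropy about $0.6918$ and keep 44%. The inequalities are strict, so this loss persists under sufficiently small constant noise. A different algorithm is needed to benefit from noise.

## 4 Theoretical Limits of Exact Entropy-Bounded Truncation

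### 4.1 Formulation of the Smoothed Problem

Logarithms are natural. The vocabulary $\mathcal V$ has $n\ge2$ tokens, with logits $z_i$ and weights $w_i=e^{z_i}$. For nonempty $S\subseteq\mathcal V$, put
$$W(S)=\sum_{i\in S}w_i,\qquad E(S)=\sum_{i\in S}w_iz_i,\qquad H(S)=\log W(S)-\frac{E(S)}{W(S)}.$$
Then $H(S)$ is the entropy after truncating to $S$, and ECMM is
$$\max_S W(S)\quad\text{subject to}\quad H(S)\le\alpha H(\mathcal V).$$
Except in Theorem 2, $\alpha\in(0,1)$ is a fixed rational, and hidden constants may depend on it.

An instance is **$\phi$-smooth**, for $\phi\ge1$, if its logits are independent and have unimodal densities on $[-R,0]$ bounded by $\phi$. Here $R\ge1$ is an integer. An algorithm must solve the realized instance. As in [6], it reads bits of the logits on demand.

### 4.2 Hardness under Small Noise

**Theorem 1.** *The following hold even when each logit is uniform on an interval and $R=\lceil3\log n\rceil$.*

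*(a) For large $s$ and any $n\ge(2s)^{2/\alpha}$, Subset Sum with $s$ numbers and target $T$ reduces in time $\mathrm{poly}(n,\log T)$ to a $\phi$-smooth instance with $n$ tokens and $\phi=2n^8T^2$. The reduction is valid for every outcome of the noise.*

*(b) Suppose $\phi$-smooth ECMM can be solved with probability at least $2/3$ in time $\phi^c\,\mathrm{poly}(n)$, for a constant $c>0$. Then for every constant $C$, CNF-SAT with $N$ variables and at most $N^C$ clauses can be solved in randomized time $2^{(c+o(1))N}$.*

*Proof.* See Appendix A.1. ∎

By part (a), polynomial time at $\phi=2^{n^\epsilon}$ would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. Moreover, the textbook reduction from 3-SAT of size $N$ has $s=O(N)$ and $T=2^{O(N)}$. Take $n\approx2^{N^{1-\epsilon'}}$ with $\epsilon'>0$ and $(1-\epsilon')(1+\epsilon)>1$. Then polynomial time at $\phi=\exp((\log n)^{1+\epsilon})$ contradicts the Satisfiability Hypothesis for randomized algorithms.

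### 4.3 Size of the Mass–Entropy Frontier

To adapt $\alpha$ freely, one might precompute the **frontier** $\mathcal F$ of sets that are optimal for some $\alpha\in[0,1]$. Equivalently, $S\in\mathcal F$ if every heavier set has strictly larger entropy.

**Theorem 2.** *Every $\phi$-smooth instance has $\mathbb E|\mathcal F|\le\phi^2e^R\,\mathrm{poly}(n,R)$. If $n$ is large, $3\log n\le R\le n/8$ and $32n\le\phi\le2^{n/4}$, then some $\phi$-smooth instance has*
$$\mathbb E|\mathcal F|=\Omega\!\left(\frac{\phi^2e^R}{n^3R}\right).$$

*Proof.* See Appendix A.2. ∎

The square arises from curvature. Noise of width $1/\phi$ moves the point $(w,w\log w)$ off its tangent line by only about $w/\phi^2$.

## 5 Exact Decoding Method

By Theorem 2, a fast algorithm cannot list the frontier. Ours decides how many tokens to keep above each gap between consecutive weights, starting with the widest gaps.

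Sort the weights as $w_1>\dots>w_n>w_{n+1}=0$; ties have probability zero. Call a set **rooted** if it contains the heaviest token. Define the slack
$$G(S)=W(S)\bigl(\alpha H(\mathcal V)-H(S)\bigr),$$
so that $S$ is feasible exactly when $G(S)\ge0$.

Let $D_r=w_{j_r}-w_{j_r+1}$ be the $r$-th largest gap. The **stage-$r$ pattern** of $S$ is $(|S\cap[j_1]|,\dots,|S\cap[j_r]|)$. An **$\eta$-cover** of a pattern is a list of rooted sets with that pattern, such that every rooted $S$ with the pattern has a listed $T$ satisfying
$$W(T)\ge W(S)-\eta/4,\qquad G(T)\ge G(S)-\eta/4.$$

**Algorithm 1.** For $\delta=2^{-1},2^{-2},\dots,2^{-n}$:

1. Start with the empty pattern and the incumbent $\{1\}$.
2. For $r=1,\dots,n$, with $\eta=\delta D_r$:
   - Extend every surviving pattern in all ways, and compute an $\eta$-cover of each extension.
   - Let the incumbent be the heaviest feasible set seen so far, and let $v$ be its weight.
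   - Keep a pattern if its cover contains a set with $G\ge-\eta/2$ and $W\ge v-\eta/2$.
   - If more than $(n+1)^2$ patterns survive, abandon this $\delta$.
3. If this $\delta$ was not abandoned, return the incumbent.

If every $\delta$ is abandoned, search exhaustively.

**Theorem 3.** *Algorithm 1 returns an optimal set. On a $\phi$-smooth instance it uses an expected $\phi\cdot\mathrm{poly}(n,R)$ arithmetic operations, counting $\exp$, $\log$ and rounding. It can be implemented in an expected $\phi\cdot\mathrm{poly}(n,R,\log\phi)$ bit operations.*

*Proof.* See Appendix A.3. ∎

The key is that two distinct logits together move mass and entropy independently. Because $\alpha<1$, some joint movement helps every set containing both tokens and hurts every set containing neither. Near-ties between such sets are therefore rare.

## 6 Conclusions

For polynomial logit range, inverse-polynomial noise allows the greedy solution of ECMM to be replaced by the exact one in expected polynomial time. The cost is linear in the inverse noise width. That exponent is optimal unless unbounded-width CNF-SAT admits an exponential speedup.

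## A Proofs of Theorems

We repeatedly use the identity
$$\frac{\partial H(S)}{\partial z_i}=-\frac{w_i}{W(S)}\Bigl(z_i-\frac{E(S)}{W(S)}\Bigr),\qquad i\in S.\tag{1}$$
In particular, moving every logit by at most $\sigma$ within $[-R,0]$ changes $H(S)$ by at most $R\sigma$.

**Lemma 1 (Two tokens).** *Let $P(x)=(e^x,xe^x)$. For any fixed signs, $(x,y)\mapsto\pm P(x)\pm P(y)$ is injective on $x>y$, with absolute Jacobian $e^{x+y}(x-y)$.*

*Proof.* The Jacobian follows from $P'(x)=e^x(1,1+x)$. The function $w\log w$ is strictly convex. Hence, once $e^x+e^y$ or $e^x-e^y$ is fixed, the corresponding second coordinate is strictly monotone in $x$. ∎

### A.1 Proof of Theorem 1

#### A.1.1 Embedding into ECMM

Define the curvature term
$$K(u)=(1+u)\log(1+u)-u=\sum_{r\ge2}\frac{(-u)^r}{r(r-1)}.$$

**Lemma 2 (Embedding).** *Let $m$ be large and $n\ge m^{2/\alpha}$. Suppose we are given at most $m$ items with offsets $|u_i|\le n^{-4}$, an integer $J\le m$, targets $|U_0|,|K_0|\le n^{-3}$, and $0<\gamma\le n^{-3}$. For a set $X$ of $J$ items, write*
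$$\Delta U=\sum_{X}u_i-U_0,\qquad \Delta K=\sum_XK(u_i)-K_0.$$
*In time $\mathrm{poly}(n,\log(1/\gamma))$ we can build an $n$-token instance containing the items, with uniform noise, $R=\lceil3\log n\rceil$ and $\phi=n^2/\gamma$, that has the following property. If some $X$ has $|\Delta U|,|\Delta K|\le\gamma/n^2$, then for every outcome of the noise, every optimal set contains exactly $J$ items, and they satisfy*
$$|\Delta U|\le|\Delta K|+\gamma.\tag{2}$$

*Proof.* Give item $i$ the nominal weight $1+u_i$. Add $m$ heavy tokens of weight 8. Fill the vocabulary with light tokens of a common weight $\omega\in[n^{-2},1/2]$. Put
$$W_0=8m+J+U_0,\quad E_0=8m\log8+U_0+K_0,\quad H_0=\log W_0-E_0/W_0.$$
Then $|H_0-\log m|\le1$.

At $\omega=n^{-2}$ we have $\alpha H(\mathcal V)\le\alpha(\log(2m)+1)<H_0$. At $\omega=1/2$ we have $\alpha H(\mathcal V)\ge\alpha\log(n/16)>H_0+1$. Bisection therefore finds $\omega$ with
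$$\gamma/(100n)\le\alpha H(\mathcal V)-H_0\le\gamma/(50n).$$

Draw each logit uniformly from an interval of length $1/\phi$ lying within $2/\phi$ of its nominal value. Subtracting 3 from all logits puts them in $[-R,0]$ without changing the problem, so we ignore this shift. The noise changes every entropy by $o(\gamma/n)$ and every $W(S)$ by $o(\gamma)$.

The heavy tokens together with the promised $X$ are thus feasible. So any optimal set, evaluated at nominal weights, has
$$\Delta W:=W-W_0\ge-\gamma/4,\qquad H\le H_0+\gamma/(32n).$$
Since $W\le8n$, this gives $E\ge W\log W-H_0W-\gamma/4$. Bound the convex right side by its tangent at $W_0$, whose slope is $\lambda=1+E_0/W_0\in[2,4]$:
$$\Delta E:=E-E_0\ge\lambda\Delta W-\gamma/4\ge-2\gamma.\tag{3}$$

Items and targets contribute at most $4n^{-3}$ in absolute value to $\Delta E$. Each omitted heavy token and each included light token lowers $\Delta E$ by at least $n^{-2}/2$. So the set contains all heavy tokens and no light ones.

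Now (3) gives $|\Delta W|=O(n^{-3})$, so the set has exactly $J$ items. Hence $\Delta W=\Delta U$ and $\Delta E=\Delta U+\Delta K$. Inequality (3) becomes $(\lambda-1)\Delta U\le\Delta K+\gamma/4$. Together with $\Delta U\ge-\gamma/4$, this proves (2). ∎

**Proof of part (a).** We may assume the numbers satisfy $0\le a_i\le T$. Append $s$ zeros. With $h=n^{-6}T^{-2}$, set
$$m=2s,\quad J=s,\quad u_i=ha_i,\quad U_0=hT,\quad K_0=0,\quad\gamma=h/2.$$
Always $|\Delta K|\le sh^2T^2\le\gamma/n^2$. A solution has $\Delta U=0$. Conversely, (2) forces the integer $\Delta U/h$ to vanish. ∎

This reduction doubles the number of bits in order to make curvature negligible. For part (b) we cancel the curvature instead.

#### A.1.2 Encoding a formula

**Width reduction.** Let $k=\lceil\log^2N\rceil$. While a clause has more than $k$ literals, branch: either shorten it to its first $k$ literals, or set those literals false. A branch has at most $N^C$ steps of the first kind and $N/k$ of the second. There are thus $2^{O(N/\log N)}$ leaves, and it suffices to treat formulas of width at most $k$.

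**Items.** Set
$$L=\lceil\log^3N\rceil,\quad s=\lceil N/L\rceil,\quad D=\lfloor\sqrt{\log N}\rfloor,\quad L_1=\lceil L/D\rceil.$$
Split the variables into blocks $1,\dots,L$ of size at most $s$. We use three kinds of *types*:

- a block type for each block $x$, touching $x$;
- a clause type for each clause $j$, touching the set $A_j$ of blocks that contain its variables;
- two compensator types $(Q,+)$ and $(Q,-)$ for each set $Q$ of $D$ blocks, touching $Q$.

There are $J=\mathrm{poly}(N)$ types, of which $N^{o(1)}$ are compensators.

An *item* is a type together with an assignment to the blocks it touches. Block and clause items are called *plain*. A clause item is *available* only if its assignment satisfies the clause, and all other items are available. Only available items are passed to Lemma 2. For a full assignment $v$, let $X_v$ be the $J$ items that agree with $v$, whether available or not.

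Take $m=J2^{ks}$ and $n=\lceil m^{2/\alpha}\rceil$. Then $\log n=\Theta(N/\log N)$.

**Digits.** Regard a block's assignment as a vector in $\{0,\dots,2^g-1\}^g$, where $g=\lceil\sqrt s\rceil$, and put $f(a)=(a,\|a\|^2)$. Behrend's observation is that
$$\sum_{i=1}^{\ell}f(a^i)=\ell f(a)\quad\Longrightarrow\quad\sum_i\|a^i-a\|^2=0.\tag{4}$$
Let $\ell_x$ count the clause and compensator types touching $x$. An item with assignment $v$ has, for each $x\in[L]$, a digit $d_x$ made of the following fields:

1. A vector. It equals $f(v_x)$ for a clause or compensator item touching $x$, equals $-\ell_xf(v_x)$ for a block item of $x$, and is zero otherwise.
2. The indicator that the item is a block item of $x$.
3. For every $A\subseteq[L]$ with $0\le|A|\le1+x/L_1$, the indicator that the item is a clause item with $A\subseteq A_j$.

Pack the fields linearly into one integer, giving radix $4Jb+1$ to a coordinate bounded in absolute value by $b$. Two sums of $J$ digits then agree exactly when all their fields agree.

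Choose an integer base $B\ge8J\max|d_x|$. There are $N^{o(1)}$ indicators, so we can take $\log_2B=(1+o(1))s$. In particular, $B$, $J$ and $L$ are all $n^{o(1)}$. The digit sums $t_x=\sum_{X_v}d_x$ do not depend on $v$.

Put $\tau=n^{-3}$, $\rho=\tau^5B^{-L_1}$ and $\xi_x=\rho B^{-x}$. The *value* of an item is $y=\sum_xd_x\xi_x$, so $|y|\le\tau^5$. A plain item has offset $u=y$.

#### A.1.3 Cancelling the curvature

Expand $K(y)$ into monomials in the digits, indexed by tuples $(x_1,\dots,x_r)$ with $r\ge2$. Define the *level* of such a monomial as $(r-1)L_1+\sum_ix_i$. A monomial of level at least $x$ has magnitude at most $\xi_xB^r\tau^{5(r-1)}$. There are $L^r$ tuples of length $r$, so
$$\text{over any }2J\text{ items, the monomials of level}\ge x\text{ have total magnitude}\le\tau^4\xi_x.\tag{5}$$

Assign each tuple of length at most $D$ to one set $Q$ containing its entries. Let $\kappa_Q(v)$ be the sum of the monomials assigned to $Q$, taken over the plain items of $X_v$. It depends only on $v|_Q$, and $|\kappa_Q|\le\tau^9$ by (5). Longer tuples have level above $L$, so
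$$\Bigl|\sum_{\text{plain items of }X_v}K(y)-\sum_Q\kappa_Q(v)\Bigr|\le\tau^4\xi_L.\tag{6}$$

Number the compensator types $i=0,1,\dots$. Give type $i$ the base offset $\beta_i=\pm\tau^2+(J+1)^i\tau^3$, using the type's sign. Each $(J+1)^i$ is $n^{o(1)}$.

The items of types $(Q,+)$ and $(Q,-)$ with assignment $v|_Q$ have the same value $y$. Give them offsets $\beta_++y+\theta$ and $\beta_-+y-\theta$, where $\theta$ solves
$$K(\beta_++y+\theta)+K(\beta_-+y-\theta)=K(\beta_+)+K(\beta_-)-\kappa_Q(v).\tag{7}$$
Since $K'(u)=\log(1+u)$, on $|y|,|\theta|\le\tau^5$ the left side has $\theta$-derivative at least $\tau^2$. Its $y$-derivative has magnitude at most $n^{o(1)}\tau^3$. So there is a unique solution with $|\theta|\le\tau^5$, and bisection computes it to any required precision.

If two assignments agree on all blocks before $x$, their values of $\kappa_Q$ differ by at most $\tau^4\xi_x$, by (5). Consequently
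$$|y-y'|\le B\xi_x,\qquad|\theta-\theta'|\le n^{o(1)}\tau\xi_x.\tag{8}$$

Apply Lemma 2 with
$$U_0=\sum_i\beta_i+\sum_xt_x\xi_x,\qquad K_0=\sum_iK(\beta_i),\qquad\gamma=\xi_L/4.$$

#### A.1.4 Correctness and complexity

**Completeness.** By (6) and (7), every $X_v$ has $\Delta U=0$ and $|\Delta K|\le\tau^4\xi_L\le\gamma/n^2$. If $v$ satisfies the formula, all its items are available.

**Soundness.** Let $X$ be a set of $J$ available items satisfying (2). All offsets are $O(\tau^2)$, so $|\Delta U|\le n^{o(1)}\tau^4$. Let $n_i$ count the items of compensator type $i$ in $X$. For some integer $I$,
$$\Delta U=\tau^2I+\tau^3\sum_i(n_i-1)(J+1)^i+O(J\tau^5).$$
Both integer coefficients must vanish. Since $0\le n_i\le J$, every $n_i$ equals 1.

Suppose some digit sum of $X$ differs from its target, and let $x$ be the first such position. For each $x'<x$, field 2 shows that $X$ has exactly one block item of $x'$; call its assignment $v_{x'}$. Field 3 with $A=\{x'\}$, together with $n_i=1$, shows that exactly $\ell_{x'}$ other items touch $x'$. By field 1 and (4), all of them agree with $v_{x'}$. Extend $v$ arbitrarily to a full assignment, and compare $X$ with $X_v$.

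At position $x$ the digit sums differ by at least 1. At each later position they differ by at most $B/4$. With (8), this gives
$$|\Delta U(X)|\ge(1/2-o(1))\,\xi_x.$$

We claim that each monomial of level below $x$ has the same sum over the plain items of $X$ as over those of $X_v$. All its indices are below $x$, so the block items contribute equally. On clause items of either set, a digit at position $x'<x$ is one fixed linear combination of indicators $\mathbf 1[A\subseteq A_j]$ with $|A|\le1+x'/L_1$. The monomial is therefore a fixed combination of such indicators with
$$|A|\le r+\sum_ix_i/L_1=1+\text{level}/L_1\le1+(x-1)/L_1.$$
The sums of these indicators agree because digit $x-1$ matches. This proves the claim.

By (5), the remaining monomials contribute at most $\tau^4\xi_x$ to the difference. By (8) and $|K'|=O(\tau^2)$, the compensators contribute $O(JB\tau^2\xi_x)$. Thus $|\Delta K(X)|=o(\xi_x)$. Since $\gamma\le\xi_x/4$, this contradicts (2).

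Hence every digit matches, and the argument using (4) shows that all items agree with a single assignment $v$. Field 3 with $A=\emptyset$ says that $X$ has as many clause items as there are clauses. Each clause has only one item agreeing with $v$. All these items are therefore available, so $v$ satisfies the formula.

**Complexity.** The construction takes time $2^{o(N)}$, and
$$\phi=4n^2\tau^{-5}B^{L+L_1}=2^{(1+o(1))N}.$$
Run the assumed algorithm on the instance for each leaf, sampling noise bits as they are requested, and check the decoded assignments. This proves part (b). ∎

### A.2 Proof of Theorem 2

#### A.2.1 Upper bound

Let $\lambda=1+\log n$ and define the cost $C(S)=\lambda W(S)-E(S)$. Each token's cost lies in $(0,\lambda]$. The inequality $H(S')\le H(S)$ is equivalent to
$$C(S')\le W(S')\bigl(\lambda+H(S)-\log W(S')\bigr).$$
The right side is nondecreasing for $W(S')\in(0,n]$, and equality holds at $S'=S$. So every frontier set is Pareto optimal for maximizing $W$ and minimizing $C$. Almost surely, distinct sets differ in both coordinates.

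List the Pareto sets by increasing $W$. Call a step from $S$ to its successor $S'$ *long* if $|S\triangle S'|\ge3$. Any other step adds tokens or exchanges one for a heavier token. It raises the sum of ranks, counted from the lightest token, so at most $n^2$ such steps occur in a row. It suffices to count long steps.

For a long step, let $i$ and $j$ be the heaviest and lightest tokens of $S\triangle S'$, and let $l$ be a third. Fix $i,j,l$ and which of $i,j$ lie in $S$; there are at most $4n^3$ choices. Condition on all logits except $x=z_i$ and $y=z_j$.

Let $(W_a,C_a)_{a=1}^M$ be the Pareto points of the other tokens, in increasing order. Set $W_0=-\infty$ and $C_{M+1}=\infty$. Removing $i,j$ from $S$ and $S'$ leaves two such points, with indices $a$ and $b$. Let $u=(u_1,u_2)$ be the contribution of $i,j$ to $(W,C)(S')-(W,C)(S)$. Since $S'$ is the cheapest set heavier than $S$,
$$t:=C_b+u_2\in(C_a,C_{a+1}],\qquad s:=W_a-u_1\in[W_{b-1},W_b).$$
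Let $\nu(u)$ count the pairs $(a,b)$ satisfying these conditions. Given $u$, the index $a$ determines $b$, so $\nu\le2^n$.

Consider a set of attainable $u$ on which $u_1$ varies by at most $\ell$. The maps $u\mapsto(t,s)$ preserve area, and their images for different $(a,b)$ are disjoint. Moreover $0<t\le n\lambda$, and $t$ determines $a$, which confines $s$ to an interval of length $\ell$. Therefore $\int\nu\,du\le n\lambda\ell$ over this set.

In the region $y<z_l<x$, the part with $x-y\le2^{-n}$ has area at most $4^{-n}$ and contributes at most 1 to $\iint\nu\,dx\,dy$. Split the rest dyadically by $x-y$ where $x-y\le1$, and by unit squares elsewhere. This gives at most $n+R^2$ pieces. Each lies in a square of some side $\rho\le1$ and has $x-y\ge\rho/2$.

On a piece with $\sup x=\bar x$, we have $\ell\le2\rho e^{\bar x}$. The change $(W,E)\mapsto(W,C)$ preserves area, so Lemma 1 bounds the Jacobian below by $e^{\bar x-1-R}\rho/2$. Each piece thus contributes at most $4n\lambda e^{R+1}$. The density of $(x,y)$ is at most $\phi^2$, which proves the upper bound. ∎

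#### A.2.2 The example

Put $\sigma=1/\phi$. In this subsection a token's cost is $y=w\log(1/w)$, and $Y=-E$. For $w<1/e$, the inverse $w=\psi(y)$ is increasing and convex, with $\psi(0)=0$. Let $w_0=e^{-R}$ and $y_0=Re^{-R}$.

Use one root token with logit uniform on $[-\sigma,0]$. Every other token has a nominal cost $\bar y\in[y_0,1/4]$. Its logit is uniform on $[\mu,\mu+\sigma]$, where $e^\mu=\psi(\bar y)$, so its realized cost lies in $[\bar y,\bar ye^\sigma]$. There are three groups:

- $b$ large tokens of nominal costs $2ny_0(1+e^\sigma)^j$ for $0\le j<b$, where $b$ is maximal with $2ny_0(1+e^\sigma)^b\le1/4$;
- $a=\lfloor\log_2(\phi/(16n))\rfloor$ medium tokens of nominal costs $y_0(1+2^j\cdot4n\sigma)$ for $0\le j<a$;
- $m=n-1-a-b$ small tokens of nominal cost $y_0$.

The parameter assumptions give $m\ge n/2$, $2^a\ge\phi/(32n)$ and $2^b\ge e^R/(32nR)$.

Summing geometric series shows that the following hold for every outcome:

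1. Each large token costs more than all lighter tokens together.
2. The excesses $y-y_0$ of the medium and small tokens total less than $y_0/4$.
3. Each medium token's excess is greater than the total excess of all lighter tokens.

Both $\psi$ and $d\mapsto\psi(y_0+d)-w_0$ are superadditive. So statements 1 and 3 also hold for weights, and the total excess weight in statement 2 is at most $\psi(5y_0/4)-w_0<w_0$. The non-root tokens have total cost at most $1/4$, and hence total weight at most $1/4$.

Call a set of $\lfloor m/2\rfloor$ small tokens *efficient* if every heavier set of $\lfloor m/2\rfloor$ small tokens costs more. Let $S$ consist of the root, any large and medium tokens, and an efficient set. We claim $S\in\mathcal F$.

Any heavier $S'$ contains the root. Compare the two sets first by their heaviest differing large token, then by cardinality, then by their heaviest differing medium token. By statements 1–3, the first difference determines the signs of both $\Delta W$ and $\Delta Y$. If there is no such difference, efficiency applies. In all cases $Y(S')>Y(S)$. The entropy $\log W+Y/W$ increases in both arguments on $W\ge e^{-\sigma}$, $Y\le1/2$. This proves the claim.

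It remains to count efficient sets. By Taylor's theorem, any two sets of $\lfloor m/2\rfloor$ small tokens satisfy
$$|\Delta Y-(R-1)\Delta W|\le h:=m\sigma^2w_0.$$
So each such set has an efficient set at most $h$ above it in weight. Cut the weight axis into bins of length $h$. The number of efficient sets is at least half the number of occupied bins.

Each small token's weight has density at most $\phi/w_0$. Two distinct sets therefore share a bin with probability at most $2m\sigma$. There are $M\ge2^{m/2}\ge\phi$ sets. By Cauchy–Schwarz and Jensen's inequality, the expected number of occupied bins is at least
$$\frac{M^2}{M+2m\sigma M^2}\ge\frac{\phi}{3n}.$$
Hence $\mathbb E|\mathcal F|\ge2^{a+b}\phi/(6n)=\Omega(\phi^2e^R/(n^3R))$. ∎

### A.3 Proof of Theorem 3

Let $\Lambda=R+\log n+1$.

#### A.3.1 Isolation

Two rooted sets are **$\eta$-tied** if, for some real $v$:

- (T1) both have $G\ge-\eta$ and $W\ge v-\eta$;
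- (T2) no rooted set has $G\ge\eta$ and $W>v+\eta$.

A tie persists when $\eta$ increases.

**Lemma 3 (Isolation).** *Let $0<\delta\le1/2$. Except with probability $\phi\delta\log(2/\delta)\,\mathrm{poly}(n,R)$, there are no sets $S,S'$ and tokens $i,j\in S\setminus S'$ with $w_i>w_j$ such that $S,S'$ are $\eta$-tied for $\eta=\delta\min(w_j,w_i-w_j)$.*

*Proof.* Fix $i,j$, and condition on all logits except $x=z_i$ and $y=z_j$. Since $S'$ is rooted, the heaviest token must be among the fixed ones. Put $u=P(x)+P(y)$. For fixed $\eta$, let $\mathcal A_\eta$ be the set of $u$ for which some $\eta$-tied pair has $i,j\in S\setminus S'$.

**Step 1: a monotone direction.** Let $\epsilon=(1-\alpha)/(6\Lambda)$. Suppose both $u$ and $u'=u+t(\epsilon,1)$ lie in $\mathcal A_\eta$, with $t>0$. For rooted sets containing both or neither of $i,j$, extend $W$ and $E$ linearly along the segment, and define $H$ and $G$ by their formulas. The linear inequalities
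$$e^{-R}\le W\le n,\qquad-RW\le E\le0,\qquad W(\mathcal V)/n\le W\le W(\mathcal V)$$
hold at both ends and hence throughout. Along the segment,
$$\frac{d}{dt}H(\mathcal V)=\frac{\epsilon(1+E(\mathcal V)/W(\mathcal V))-1}{W(\mathcal V)}.$$
The numerator is within $\epsilon\Lambda\le1/6$ of $-1$. So a set containing neither token has constant weight and $dG/dt\le-\alpha/(2n)$. A set containing both has $dW/dt=\epsilon$ and
$$\frac{dG}{dt}=1+\epsilon\bigl(\alpha H(\mathcal V)-\log W-1\bigr)+\alpha W\frac{d}{dt}H(\mathcal V)\ge1-\alpha-3\epsilon\Lambda=\frac{1-\alpha}{2}.$$

**Step 2: ties are thin.** Put $\kappa=4n/(\alpha\epsilon)$ and suppose $t>\kappa\eta$. Let $v,v'$ witness the ties at $u,u'$.

The tied set at $u$ that contains both tokens has $G\ge\eta$ at $u'$. By (T1) and (T2), $v-\eta+\epsilon t\le v'+\eta$. The tied set at $u'$ that contains neither has $G\ge\eta$ at $u$, so $v'-\eta\le v+\eta$. Adding gives $\epsilon t\le4\eta$, a contradiction.

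Thus $\mathcal A_\eta$ has vertical sections of length at most $\kappa\eta$ in the area-preserving coordinates $(u_1-\epsilon u_2,u_2)$.

**Step 3: integration.** Take intervals $I,I'\subseteq[-R,0]$. Consider the part of $I\times I'$ where
$$x\in(a-1,a],\qquad y\in(b-1,b],\qquad\min(1,x-y)\in(\rho/2,\rho],$$
for integers $a\ge b$ and dyadic $\rho\le1$. On this part:

- any tie in the lemma is a tie at $\eta=2\delta\rho e^b$;
- the coordinate $u_1-\epsilon u_2$ varies by at most $2e^a(|I|+|I'|)$;
- the Jacobian in Lemma 1 is at least $e^{a+b-2}\rho/2$.

The exceptional $(x,y)$ in this part therefore have area at most $8e^2\kappa\delta(|I|+|I'|)$. At most $R^2\log_2(2/\delta)$ parts cover $x-y>\delta$. The remaining strip has area at most $\delta|I|$. The total exceptional area in $I\times I'$ is thus at most $\chi(|I|+|I'|)$, where $\chi=\delta\log(2/\delta)\,\mathrm{poly}(n,R)$.

By unimodality, the superlevel sets $I_s,I'_{s'}$ of the two densities are intervals, and $\int|I_s|\,ds=\int|I'_{s'}|\,ds'=1$. The exceptional probability is at most
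$$\int_0^\phi\!\!\int_0^\phi\chi\bigl(|I_s|+|I'_{s'}|\bigr)\,ds\,ds'=2\phi\chi.$$
Summing over $i,j$ completes the proof. ∎

#### A.3.2 Computing a cover

At stage $r$, cut the sorted vocabulary after positions $j_1,\dots,j_r$. Call the part after the last cut the *tail*, and call the other parts *blocks*. Write each weight as the smallest weight in its block plus an offset; in the tail, the offset is the whole weight. Every uncut gap is at most $D_r$, so offsets lie in $[0,nD_r]$. The pattern determines $W$ apart from the sum of the offsets.

Replace each offset and each $w_iz_i$ by a multiple of $\mu=\eta/(16n\Lambda)$ within distance $\mu$. Rounded offset sums take $O(n^3\Lambda/\delta)$ values. For each value, find a rooted set with the given pattern that maximizes the rounded $E$. A dynamic program over position, count and rounded offset sum does this in $\mathrm{poly}(n,R)/\delta$ operations.

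Every rooted $S$ with this pattern then has a listed $T$ with $|W(T)-W(S)|\le2n\mu$ and $E(T)\ge E(S)-2n\mu$. Since $\partial G/\partial E=1$ and $|\partial G/\partial W|\le\Lambda$, the list is an $\eta$-cover.

#### A.3.3 Correctness and running time

An optimal set is rooted. Otherwise, replacing its heaviest member by token 1 would increase $W$ and, by (1), would not increase $H$.

If the pattern of a feasible rooted $S$ is discarded, the cover property gives $W(S)<v$. So the optimum's pattern is never discarded. At stage $n$ a pattern determines its set, so any completed run returns an optimum.

After stage $r$, choose for each surviving pattern a set that passed the test. These sets satisfy (T1) with the current $v$. Condition (T2) holds too. Indeed, a rooted set with $G\ge\eta$ either had its pattern discarded earlier, so that $W<v$, or has a feasible representative in the current cover, so that $W\le v+\eta/4$. The chosen sets are therefore pairwise $\delta D_r$-tied.

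Tokens in different blocks, with $w_i>w_j$, satisfy $\min(w_j,w_i-w_j)\ge D_r$. Outside the exceptional event of Lemma 3, $S\setminus S'$ thus meets at most one block for any two chosen sets. Every surviving pattern then arises from a fixed survivor by raising the count in at most one block and lowering it in at most one. There are at most $(n+1)^2$ such patterns, so the run is not abandoned.

The run with $\delta=2^{-k}$ costs $2^k\,\mathrm{poly}(n,R)$. It is reached with probability at most $\phi k2^{-k}\,\mathrm{poly}(n,R)$. The same bounds with $k=n+1$ cover exhaustive search. Summing over $k\le n+1$ gives $\phi\cdot\mathrm{poly}(n,R)$ expected operations.

#### A.3.4 Finite precision

The rounding above need not be exact, and the pruning test tolerates errors below $\eta/4$. Exact signs are needed for only two kinds of quantities.

The first kind is a nonzero combination $\sum c_iw_i$ with integers $|c_i|\le2$. This includes every gap $D_r$. Such a combination has magnitude at most $t$ with probability at most $2t\phi e^R$.

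The second kind is $\alpha H(\mathcal V)-H(S)$ for $S\ne\mathcal V$; the set $\mathcal V$ itself is always infeasible. Choose $l\notin S$, and let $\bar z$ be the weighted mean of the other logits. By (1),
$$|\partial H(\mathcal V)/\partial z_l|\ge n^{-2}e^{-2R}|z_l-\bar z|,$$
and this derivative changes sign only at $\bar z$. So the quantity has magnitude at most $t$ with probability $O(\phi ne^R\sqrt t)$.

There are $2^{O(n)}$ quantities in all. Hence, for some $b_0=O(n+R+\log\phi)$, more than $b_0+j$ bits are needed with probability at most $2^{-n-j/2}$. Increase the precision on demand. The algorithm never uses more than $2^n\,\mathrm{poly}(n,R)$ operations, so its expected bit cost is $\phi\cdot\mathrm{poly}(n,R,\log\phi)$. ∎

## B Limitations

Algorithm 1 solves the perturbed instance, and its answer may be slightly infeasible for the unperturbed logits. The model requires independent continuous noise, so quantization alone does not qualify. The polynomial factors are large, and we make no claim about decoding latency or text quality. The reductions in Theorem 1 are unconditional, but they yield time lower bounds only under the stated satisfiability assumptions.
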